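\documentclass[paper=a4, fontsize=11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}

\title{A mathematical theory of the resolution gained from positivity in multi-dimensional super-resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, He and Ammari proved that positivity does not change the order of the computational resolution limit for the worst arrangement of point sources. That arrangement is collinear, so the effect of positivity on a two- or three-dimensional object was left open. We determine the largest possible effect, and make three findings. i) For every source, dimension and noise level, positivity is worth at most doubling the cutoff frequency and squaring the signal-to-noise ratio. ii) The square is optimal in three dimensions: on suitable supports, positivity divides the exponent of the required signal-to-noise ratio by a factor arbitrarily close to $2$. The largest factor is $1$ on the line. In the plane it is at least $3/2$, and at most $7/4$ when the reconstructions are bounded a priori. iii) The prior alone, applied to an unchanged positive source, already improves the order in the plane. For a honeycomb of $n$ equal sources and an explicit range of spacings, a bounded signal-to-noise ratio suffices with the prior, while one exponential in $\sqrt n$ is necessary without it.
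\end{abstract}

\section{Introduction}
Light intensities are positive, and most deconvolution methods rely on this fact. It is natural to ask how much resolution it buys. Liu, He and Ammari \cite{LHA} posed this question for the computational resolution limit and reached a negative answer. In this paper we show that the answer depends on the dimension, and we find the largest gain that can occur.

We use the model of \cite{LHA}. A \emph{source} is a measure
\[
\mu=\sum_{j=1}^n a_j\delta_{y_j},\qquad n\ge2,\quad a_j\in\C\setminus\{0\},
\]
with distinct $y_j\in\R^k$. We write $|\mu|=\sum_j|a_j|\delta_{y_j}$ and $\|\mu\|=\sum_j|a_j|$. The measurement is
\begin{equation}\label{eq:model}
\mathbf Y(\omega)=\F[\mu](\omega)+\mathbf W(\omega),\qquad \F[\mu](\omega)=\sum_{j=1}^na_je^{iy_j\cdot\omega},\qquad |\omega|\le\Omega,
\end{equation}
where $\Omega$ is the cutoff frequency and $\sup|\mathbf W|<\sigma$. A discrete measure $\hat\mu$ is \emph{$\sigma$-admissible} if $\sup_{|\omega|\le\Omega}|\F[\hat\mu]-\mathbf Y|<\sigma$. The number of sources can be detected if every admissible measure has at least $n$ atoms. Under the positivity prior, only positive admissible measures are considered.

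\subsection{Literature review}
\textbf{Fundamental limits.} The stability theory of super-resolution begins with Donoho \cite{Donoho}. Sharp rates for clusters on the line were obtained in \cite{BGY}. Liu and Zhang \cite{LZ} introduced the computational resolution limit and showed that, for number detection, it has order $\sigma^{1/(2n-2)}$; see also \cite{LA1}. The influence of the relative phase of two sources is analyzed in \cite{LHA,LA1,HLW}. In several dimensions the geometry of the cluster matters. Diab and Batenkov \cite{DB} express the singular values of the Fourier matrix through polynomial interpolation on the nodes. Chen and Moitra \cite{CM} use lattice measures to obtain lower bounds for the planar diffraction limit.

\medskip\noindent
\textbf{Super-resolution of positive sources.} Positivity can take the place of a sparsity constraint \cite{DJHS}, and it allows convex programs to resolve close sources \cite{MC,DDP}. Poon and Peyr\'e \cite{PP} study how such programs depend on the geometry in higher dimensions. These works do not show that positivity adds anything once the number of atoms is constrained. The known comparisons point the other way. By \cite{LHA}, the worst-case orders of number detection and location recovery are the same for positive and complex sources in every dimension. By \cite{LA2}, so are the one-dimensional minimax rates.

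\medskip\noindent
\textbf{Moment problems.} Di Dio and Schm\"udgen \cite{dDS} study the least number of atoms needed to represent given moments, with positive or signed weights. Di Dio and Kummer \cite{dDK} obtain lower bounds from sums of squares vanishing on grids, and we use their certificate. Riener and Schweighofer \cite{RS} give the planar upper bounds on which our constant $7/4$ rests. Nonnegative ranks on curves are studied in \cite{BBS}. These papers fix the degree and count atoms. Here the source is fixed, and the two degrees at which it becomes irreducible are compared. We know of no earlier result showing that positivity improves the order of number detection.

\subsection{Main contribution}
Shrink a source to the scale $d$. Its number of atoms can then be detected when $\sigma$ is below roughly $(\Omega d)^{\kappa}$, for an exponent $\kappa=\kappa(\mu)$ that we call its order. Let $\kappa^+$ be the order under the positivity prior. We consider
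\begin{equation}\label{eq:G}
G_k=\sup_{\mu}\frac{\kappa(\mu)}{\kappa^+(|\mu|)},\qquad
G_k^+=\sup_{\mu\ \text{positive}}\frac{\kappa(\mu)}{\kappa^+(\mu)},
\end{equation}
where $\mu$ ranges over sources in $\R^k$. The first quantity compares complex with positive sources, as \cite{LHA} does, but at a common geometry. The second keeps the source unchanged and measures the value of the prior alone. We prove the following.
\[
\begin{array}{c|cccc}
 & k=1 & k=2 & k=3 & k\to\infty\\ \hline
G_k & 1 & \ge 3/2 & 2 & 2\\
G_k^+ & 1 & \ge 11/10 & \ge 3/2 & \to2
\end{array}
\]
Our central result is $G_3=2$. The upper bound comes from an inequality that holds at every noise level (Theorem \ref{thm:universal}). The lower bound comes from a construction with real algebraic curves (Theorem \ref{thm:space}). When reconstructions have bounded mass and extent, the planar gain is at most $7/4$ (Theorem \ref{thm:plane}). In that model, three is therefore the first dimension in which the full gain occurs.

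The effect is not confined to vanishing separations. For a honeycomb of $n$ equal sources with bond length $d$, and
\[
\frac{4\pi}{3}<\Omega d<\frac{8\pi}{3\sqrt3},
\]
the prior raises the tolerable noise from $e^{-c\sqrt n}$ or less to a constant (Theorem \ref{thm:honey}).

These results agree with the theorems of \cite{LHA}, which concern the worst geometry. They show that its conclusion about positivity holds source by source only on the line.

\subsection{Organization of the paper}
Section \ref{sec:gain} treats $G_k$. Section \ref{sec:same} treats $G_k^+$ and the honeycomb. Section \ref{sec:concl} lists what remains open. The proofs are in Sections \ref{sec:proof1} and \ref{sec:proof2}, and two auxiliary lemmas are in Appendix \ref{sec:app}.

\section{The largest gain from positivity}\label{sec:gain}
For a finite measure $\gamma$ and $w>0$, put $\|\gamma\|_w=\sup_{|\omega|\le w}|\F[\gamma](\omega)|$. The letters $c,C$ denote positive constants that may change from line to line.

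\begin{defi}
For a source $\mu$ with $n$ atoms, let
\[
\E(\mu,w)=\inf\big\{\|\mu-\hat\mu\|_w:\ \hat\mu\text{ has fewer than $n$ atoms}\big\}.
\]
For positive $\mu$, let $\E^+(\mu,w)$ be the same infimum over $\hat\mu\ge0$.
\end{defi}

Suppose that $\mu$ is dilated by the factor $d$ and measured as in \eqref{eq:model}. Some measurement has an admissible measure with fewer than $n$ atoms if and only if $\E(\mu,\Omega d)<2\sigma$. This gives the following version, for a single source, of the limits defined in \cite{LZ,LHA}.

\begin{defi}
The computational resolution limit of $\mu$ for number detection, and its order, are
\[
\D(\mu,\sigma)=\frac1\Omega\sup\{w:\ \E(\mu,w)<2\sigma\},\qquad
\kappa(\mu)=\limsup_{w\to0}\frac{\log\E(\mu,w)}{\log w}.
\]
For positive $\mu$, we define $\D^+$ and $\kappa^+$ in the same way from $\E^+$.
\end{defi}

If $\E(\mu,w)\asymp w^\kappa$, then $\D(\mu,\sigma)\asymp\sigma^{1/\kappa}/\Omega$, so a smaller order means better resolution. One has $\kappa^+(\mu)\le\kappa(\mu)$ for positive $\mu$. We shall see that $\kappa\le2n-2$ and $\kappa^+\ge2$, so the ratios in \eqref{eq:G} are well defined.

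Our first theorem limits what positivity can achieve.

\begin{thm}\label{thm:universal}
For every source $\mu$ in $\R^k$ and every $w>0$,
\begin{equation}\label{eq:universal}
\frac{\E(\mu,2w)}{\|\mu\|}\ \ge\ \left(\frac{\E^+(|\mu|,w)}{\|\mu\|}\right)^{2}.
\end{equation}
Consequently $\kappa(\mu)\le2\kappa^+(|\mu|)$. If $\|\mu\|=1$, then $\D(\mu,2\sigma^2)\le2\D^+(|\mu|,\sigma)$ for every $\sigma>0$.
\end{thm}

The inequality has no dependence on the dimension, the number of sources or their geometry. The next theorem shows that its exponent $2$ cannot be lowered in $\R^3$.

\begin{thm}\label{thm:space}
For every odd $r\ge5$ there is a set $Y\subset\R^3$ of $r^2(r-3)$ points with the following properties.
\begin{enumerate}
\item[(i)] Every positive source $\mu^+$ with support $Y$ satisfies $\E^+(\mu^+,w)\ge cw^{2r}$ for small $w$.
\item[(ii)] Some source $\mu$ with support $Y$ and real amplitudes satisfies $\E(\mu,w)\le Cw^{4r-15}$.
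\end{enumerate}
The constants may depend on the sources.
\end{thm}

On these supports, positivity essentially replaces the required signal-to-noise ratio by its square root. Adding the line and the plane, we obtain the first row of the table.

\begin{thm}\label{thm:gain}
One has $G_1=G_1^+=1$, $G_2\ge3/2$, and $G_k=2$ for all $k\ge3$. The planar bound comes from the $r\times r$ square array. There every positive source has $\kappa^+\le2r$, and a source with real amplitudes has $\kappa\ge3r-3$.
\end{thm}

Thus a gain is already present for the $4\times4$ array. To bound the planar gain from above, we restrict the reconstructions. For $R>0$, define $\E_R$ like $\E$, using only measures $\hat\mu$ with $\|\hat\mu\|\le R$ that are supported in $\{|x|\le R\}$.

\begin{thm}\label{thm:plane}
For every source $\mu$ in $\R^2$ and every $R>0$, there is $c>0$ such that
\[
\E_R(\mu,w)\ge c\,w^{\frac74\kappa^+(|\mu|)}\qquad\text{for small }w.
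\]
\end{thm}

\begin{remark}
The lower bounds on $\kappa$ in Theorems \ref{thm:space} and \ref{thm:gain} each use one fixed $\hat\mu$. They therefore hold for $\E_R$ when $R$ is large. In this bounded model the largest gain is $1$ on the line, lies in $[3/2,7/4]$ in the plane, and is $2$ in space.
\end{remark}

\section{Does the prior help when the source is unchanged?}\label{sec:same}
In Section \ref{sec:gain}, the signs of the source changed together with the prior. We now fix a positive source, so that the data are identical in the two problems.

\begin{thm}\label{thm:same}
\begin{enumerate}
\item[(i)] For $n=(15j)^2$ with $j\ge2$, there is a nonempty open set of positive $n$-point sources in $\R^2$ on which $\kappa^+\le30j$ and $\kappa\ge33j$. In particular $G_2^+\ge11/10$.
\item[(ii)] $G_3^+\ge3/2$.
\item[(iii)] For every $k\ge2$, there is a source in $\R^k$ with equal positive intensities such that $\kappa\ge k$ and $\kappa^+\le k/2+\sqrt k+4$. Hence $G_k^+\to2$ as $k\to\infty$.
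\end{enumerate}
\end{thm}

In (i), open refers to both the locations and the intensities. The gain therefore survives small perturbations of the source.

We next fix the spacing and let the number of sources grow. Let $H\subset\R^2$ be the vertex set of the tiling by regular hexagons of side $1$. Let $\mu_L$ have a unit mass at each point of $H\cap\{|x|\le L\}$, and let $n\asymp L^2$ be its number of atoms.

\begin{thm}\label{thm:honey}
The following hold for large $L$, with $c,C$ depending only on $w$.
\begin{enumerate}
\item[(i)] If $w<4\pi/3$, then $\E^+(\mu_L,w)\le Ce^{-c\sqrt n}$.
\item[(ii)] If $w>4\pi/3$, then $\E^+(\mu_L,w)\ge c$. More precisely, for $0<\rho\le1/2$, every positive $\hat\mu$ with $\|\mu_L-\hat\mu\|_w\le c\rho^2$ has mass at distance less than $\rho$ from each atom of $\mu_L$.
\item[(iii)] If $w<8\pi/(3\sqrt3)$, there is a real measure $\hat\mu$ with at most $0.9\,n$ atoms such that $\|\mu_L-\hat\mu\|_w\le Ce^{-c\sqrt n}$.
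\end{enumerate}
\end{thm}

So $\Omega d=4\pi/3$ is the exact phase transition for the honeycomb under the prior. In the window $4\pi/3<\Omega d<8\pi/(3\sqrt3)$, and at a fixed small noise level, every positive fit has mass near every source. For the same data and large $n$, the sparsest signed fit loses at least a tenth of the atoms.

\section{Conclusions and future works}\label{sec:concl}
We have shown that positivity can at best halve the order of the resolution limit of a given source, and that this bound is sharp from dimension three on. The prior alone improves the order as soon as the dimension is two.

Several questions are not settled here. We do not know the value of $G_2$, nor whether Theorem \ref{thm:plane} holds without the bound $R$. The values $G_k^+$ for fixed $k\ge2$ are also unknown. The factor $2$ in the cutoff frequency in \eqref{eq:universal} may not be optimal; the honeycomb shows only that it cannot be replaced by anything below $2/\sqrt3$. Finally, our examples are structured or close to structured ones, and we make no claim about sources with random locations.

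\section{Proofs of results in Section \ref{sec:gain}}\label{sec:proof1}
We call $f(x)=\int e^{i\omega\cdot x}d\lambda(\omega)$ a \emph{test function of band $w$ and cost $M$} if $\lambda$ is supported in $\{|\omega|\le w\}$ and has total variation at most $M$. In that case $|\int f\,d\gamma|\le M\|\gamma\|_w$. When test functions are multiplied, bands add and costs multiply.

\begin{lem}\label{lem:moments}
\begin{enumerate}
\item[(i)] If a finitely supported measure $\gamma$ annihilates all polynomials of degree less than $p$, then $\|\gamma\|_w\le Cw^p$.
\item[(ii)] Let $0<\lambda\le\min(1,w/t)$ and $\Xi_\lambda(x)=\lambda^{-1}(\sin\lambda x_1,\dots,\sin\lambda x_k)$. For a finite measure $\gamma$, every moment of degree at most $t$ of the image measure $\Xi_\lambda\gamma$ has modulus at most $\lambda^{-t}\|\gamma\|_w$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) is Taylor's formula. For (ii), a monomial of degree at most $t$ in the components of $\Xi_\lambda$ is a test function of band $w$ and cost $\lambda^{-t}$.
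\end{proof}

All our upper bounds on $\kappa^+$ in dimension two or more come from the next lemma.

\begin{lem}\label{lem:rigid}
Let $t$ be even, and let $P_1,P_2$ be real polynomials with $\deg P_1\le t$ and $\deg P_2<t$. Assume that $P_1\ge0$ on $\R^k$, that $P_2\ge0$ on $\{P_1=0\}$, and that $Y=\{P_1=P_2=0\}$ consists of $n$ points. Assume also that every function on $Y$ is the restriction of a polynomial of degree less than $t$.

Then every positive source $\mu$ with support $Y$ satisfies $\E^+(\mu,w)\ge cw^t$ for small $w$. So does every positive $n$-point source sufficiently close to $\mu$.
\end{lem}
\begin{proof}
Let $\nu_i$ be positive measures whose moments of degree at most $t$ converge to those of $\mu$. The integrals $\int|x|^t d\nu_i$ are bounded. Hence the sequence is tight, and any weak limit point $\nu$ has the same moments as $\mu$ in degrees less than $t$. Since $P_1\ge0$, we also have $\int P_1d\nu\le\lim\int P_1d\nu_i=0$. Thus $\nu$ is carried by $\{P_1=0\}$. Next, $\int P_2d\nu=0$ shows that $\nu$ is carried by $Y$. Interpolation now gives $\nu=\mu$.

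Fix disjoint open balls around the points of $Y$. By what we just proved, there is $\delta>0$ such that a positive measure charges all $n$ balls whenever its moments of degree at most $t$ are within $3\delta$ of those of $\mu$.

Let $\mu'$ be a positive $n$-point source with moments within $\delta$ of those of $\mu$, and put $\lambda=w/t$. For small $w$, the moments of $\Xi_\lambda\mu'$ are within $\delta$ of those of $\mu'$. Suppose that $\hat\mu\ge0$ and $\|\mu'-\hat\mu\|_w\le\delta\lambda^t$. By Lemma \ref{lem:moments}(ii), the moments of $\Xi_\lambda\hat\mu$ are within $3\delta$ of those of $\mu$. So $\Xi_\lambda\hat\mu$, and hence $\hat\mu$, has at least $n$ atoms.
\end{proof}

\begin{remark}
The same proof recovers the locations without any sparsity constraint. Let $\hat\mu\ge0$ be supported in the field of view $\{|x|\le(n-1)\pi/(2w)\}$ of \cite{LHA}, and take $\lambda=w/\max(t,n)$. Then $\Xi_\lambda$ is injective on this ball, and its inverse tends to the identity on bounded sets. So $\|\mu-\hat\mu\|_w=o(w^t)$ forces $\hat\mu\to\mu$ weakly as $w\to0$.
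\end{remark}

\subsection{Proof of Theorem \ref{thm:universal}}
\begin{proof}
Put $\epsilon=\E^+(|\mu|,w)$, which we may assume to be positive.

\textbf{Step 1.} We claim that every $\gamma=\sum_jc_j\delta_{y_j}$ satisfies
\begin{equation}\label{eq:sidon}
\|\gamma\|_w\ge\epsilon\max_j\frac{|c_j|}{|a_j|}.
\end{equation}
After multiplying $\gamma$ by a complex number, we may assume that $|c_j|\le|a_j|$ for all $j$ and that $c_i=|a_i|$ for some $i$. Then $|\mu|-\operatorname{Re}\gamma$ is nonnegative and has fewer than $n$ atoms, so $\|\operatorname{Re}\gamma\|_w\ge\epsilon$. The frequency ball is symmetric, so $\|\operatorname{Re}\gamma\|_w\le\|\gamma\|_w$. This proves the claim.

\textbf{Step 2.} By \eqref{eq:sidon}, the functional $\F[\gamma]\mapsto c_j$ has norm at most $|a_j|/\epsilon$ on a subspace of the continuous functions on $\{|\omega|\le w\}$. The Hahn--Banach and Riesz theorems give a test function $f_j$ of band $w$ and cost $|a_j|/\epsilon$ with $f_j(y_l)=\delta_{jl}$.

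\textbf{Step 3.} We finish with the usual rank argument for Hankel matrices. Let $\hat\mu$ have fewer than $n$ atoms. Some nontrivial combination $f=\sum_ju_jf_j$ vanishes on its support. Normalize it so that $\max_j|u_j|=|u_i|=1$. Then $ff_i$ has band $2w$ and cost $\|\mu\||a_i|/\epsilon^2$. Hence
\[
|a_i|=\Big|\int ff_i\,d(\mu-\hat\mu)\Big|\le\frac{\|\mu\|\,|a_i|}{\epsilon^2}\,\|\mu-\hat\mu\|_{2w}.
\]
This is \eqref{eq:universal}. The other assertions follow from the definitions, since $\E(\mu,w)$ is nondecreasing in $w$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:space}}
The set $Y$ will lie on the intersection of two cylinders over one plane curve. A sum of two squares confines positive measures to this intersection, and a second polynomial confines them to $Y$. A residue identity of Euler--Jacobi type produces a signed measure with almost twice as many vanishing moments.

The objects built in Steps 2 and 3 are of classical type. They are a totally real theta characteristic \cite{GH,Kummer} and a real-fibered function in the sense of Ahlfors \cite{Ahlfors}. We prove the properties that we need.

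\begin{proof}
\textbf{Step 1.} Let $g=(r-1)(r-2)/2$. Harnack's construction \cite{Harnack} (see also \cite[Section 11.6]{BCR}) gives a nonsingular real projective plane curve $\Gamma$ of degree $r$ whose real locus consists of $g+1$ circles $O_0,\dots,O_g$, with $O_0$ meeting a real line in $r$ distinct points.

Take this line as the line at infinity. Choose affine coordinates so that none of the $r$ points lies in the direction of the $y$-axis. Then $\Gamma$ has an equation
\[
F(x,y)=\prod_{j=1}^r(y-\lambda_jx)+\text{terms of lower degree}=0,
\]
with distinct real $\lambda_j$. For large $|x|$, the roots $y=\lambda_jx+O(1)$ are distinct and satisfy $|F_y|\asymp|x|^{r-1}$. They are real when $x$ is real.

Let $V$ be the space of real ternary forms of degree $r-3$, which has dimension $g$. Since $r-3$ is even, restriction to the unit sphere turns these forms into functions on the real projective plane. In affine coordinates they are the polynomials of degree at most $r-3$, with the same signs.

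A nonzero element of $V$ has $r(r-3)=2g-2$ zeros on $\Gamma$, counted with multiplicity. It has an even number of them on each circle $O_i$. Therefore
\begin{equation}\label{eq:star}
\text{no nonzero element of $V$ has a zero on each of $g$ different circles.}
\end{equation}
In particular, $V$ interpolates arbitrary values at $g$ points on different circles.

\textbf{Step 2.} We construct $A\in V$ that is nonnegative on the real locus and has the largest possible number of real zeros.

Choose points $o_i\in O_i$. By \eqref{eq:star}, there is a unique relation
\[
B(o_0)+\sum_{i=1}^gc_iB(o_i)=0\qquad\text{for all }B\in V,
\]
and all the $c_i$ are nonzero. They depend continuously on the points, so their signs do not depend on the choice. Since $V$ contains a positive form, some $c_i$ is negative. We may assume that $c_1<0$.

For $0\le s\le1$, define $\Phi_s:V\to\R^g$ by
\[
\Phi_s(B)=\Big((1-s)\min_{O_i}B+sB(o_i)\Big)_{i\ne1}.
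\]
These maps are continuous and positively homogeneous. If $\Phi_s(B)=0$, then $B$ has a zero on each $O_i$ with $i\ne1$, by the intermediate value theorem. So $B=0$ by \eqref{eq:star}. The map $\Phi_1$ is a linear isomorphism. Hence $\Phi_0/|\Phi_0|$ has degree $\pm1$ on the unit sphere, and $\Phi_0$ is onto.

Choose $A\in V$ with $\min_{O_0}A=1$ and $\min_{O_i}A=0$ for $2\le i\le g$. Then $A$ has a zero $p_i\in O_i$ of multiplicity at least two for each $i\ge2$. These account for all $2g-2$ zeros. So each is exactly double, and $A$ has no other complex zero on $\Gamma$. The $p_i$ are affine points, since only $O_0$ meets the line at infinity. As $A$ does not vanish at infinity, $|A|\asymp|x|^{r-3}$ on $\Gamma$ for large $|x|$.

Taking $o_i=p_i$ for $i\ge2$ in the relation gives $A(o_0)+c_1A(o_1)=0$ for every $o_1\in O_1$. Hence $A>0$ on $O_1$. We conclude that $A\ge0$ on the real locus, with zero set $\{p_2,\dots,p_g\}$.

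\textbf{Step 3.} Choose affine points $p_0\in O_0$ and $p_1\in O_1$. The holomorphic differentials on $\Gamma$ are $B\,dx/F_y$ with $B\in V\otimes\C$, and $dx/F_y$ has no affine zero or pole. By \eqref{eq:star}, no nonzero holomorphic differential vanishes at $g$ of the points $p_0,\dots,p_g$.

By the Riemann--Roch theorem, the rational functions with at most simple poles at $p_0,\dots,p_g$ form a space of dimension $2$. Only the constants remain if any one pole is forbidden. Hence there is a real rational function $\phi$ with a simple pole at each $p_i$ and no other pole. After adding a real constant, we may assume that $\phi$ does not vanish at infinity. On each $O_i$ it changes sign at $p_i$, so it has a zero $q_i\in O_i$. These are all of its $g+1$ zeros, and they are simple.

Let $h$ be a real cubic polynomial that vanishes at $q_0,q_1,q_2$ and at none of $p_2,\dots,p_g$; a product of three lines will do. Put
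\[
\psi=\frac{h}{A\phi}.
\]
In the affine part of $\Gamma$, the differential $\psi\,dx/F_y$ has simple poles at $p_2,\dots,p_g$. Its other poles there are simple and lie among $q_3,\dots,q_g$. Let $\Pi$ be this set of affine poles, and let $\varrho(p)$ be the residue at $p\in\Pi$. It is real and nonzero.

For an integer $b\ge0$, set
\[
T_b(x)=\sum_{y:\,F(x,y)=0}y^b\,\frac{\psi}{F_y}(x,y).
\]
Then $T_b(x)\,dx$ is the trace of $y^b\psi\,dx/F_y$ under the projection to the $x$-line. So $T_b$ is a rational function whose finite poles are at most simple, and its residue at $x_0$ is
\[
\sum_{p\in\Pi,\ x(p)=x_0}\varrho(p)\,y(p)^b .
\]
Since $\psi=O(|x|^{6-r})$ at infinity, we also have
\begin{equation}\label{eq:decay}
T_b(x)=O(|x|^{b+7-2r}).
\end{equation}

\textbf{Step 4.} Choose $L$ so large that all affine zeros and poles of $\psi$ satisfy $|x|<L$, and that $F(x,\cdot)$ has $r$ distinct real roots for all real $x$ with $|x|\ge L$. Put $\ell=2L$. Define a measure $\gamma$ on $\R^3$ with two families of atoms:
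\[
\begin{array}{lll}
(x,y,z)\ \text{with}\ (x,y)=p\in\Pi, & F(x-\ell,z)=0, & \text{of weight }\ \varrho(p)\,\dfrac{\psi}{F_y}(x-\ell,z);\\[3mm]
(x,y,z)\ \text{with}\ (x-\ell,z)=p\in\Pi, & F(x,y)=0, & \text{of weight }\ \varrho(p)\,\dfrac{\psi}{F_y}(x,y).
\end{array}
\]
The first family has $|x|<L$ and the second has $|x-\ell|<L$, so they are disjoint. By the choice of $L$, each $p\in\Pi$ contributes $r$ real points to each family. All the weights are real and nonzero.

By Step 3, the moment $\int x^ay^bz^c\,d\gamma$ is the sum of the finite residues of
\[
x^a\,T_b(x)\,T_c(x-\ell).
\]
By \eqref{eq:decay}, this rational function is $O(|x|^{a+b+c+14-4r})$. The sum of its residues is therefore zero when $a+b+c\le4r-16$.

Let $Y$ consist of the atoms that come from $p_2,\dots,p_g$. Then $|Y|=2r(g-1)=r^2(r-3)$, while $\gamma$ has at most $2r(g-2)$ other atoms. Let $\mu$ be the restriction of $\gamma$ to $Y$. The measure $\hat\mu=\mu-\gamma$ has fewer atoms than $\mu$, and Lemma \ref{lem:moments}(i) gives $\|\mu-\hat\mu\|_w\le Cw^{4r-15}$. This proves (ii).

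\textbf{Step 5.} We apply Lemma \ref{lem:rigid} with $t=2r$ and
\[
P_1=F(x,y)^2+F(x-\ell,z)^2,\qquad P_2=A(x,y)\,A(x-\ell,z).
\]
By Step 2, $P_2\ge0$ on $\{P_1=0\}$, and it vanishes there exactly on $Y$. Its degree is at most $2r-6$.

It remains to interpolate. Take a point $(x_i,y_i,z_*)\in Y$ of the first family, where $p_i=(x_i,y_i)$. By \eqref{eq:star}, there is a polynomial $B_i(x,y)$ of degree at most $r-3$ with $B_i(p_j)=\delta_{ij}$ for $2\le j\le g$. Let $Q_0(z)$ have degree $r-1$, equal $1$ at $z_*$, and vanish at the other roots of $F(x_i-\ell,\cdot)$. By \eqref{eq:star} again, there is $Q_1(x,z)$ of degree at most $r-3$ that equals $Q_0(z)/(x-x_i)$ at the points $(x,z)=p_j+(\ell,0)$, $2\le j\le g$. Then
\[
B_i(x,y)\big(Q_0(z)-(x-x_i)Q_1(x,z)\big)
\]
has degree at most $2r-4$. It equals $1$ at the chosen point and $0$ on the rest of $Y$. The second family is treated in the same way, with the two cylinders exchanged. Lemma \ref{lem:rigid} now gives (i).
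\end{proof}

\subsection{Proof of Theorem \ref{thm:gain}}
\begin{proof}
\textbf{Step 1.} Let $k=1$. The bound $\kappa(\mu)\le2n-2$ is known \cite{LZ,LA1}, and we recall the argument. Put $\lambda=w/(2n-2)$ and map $x\mapsto e^{i\lambda x}$. For small $w$, the images of the $y_j$ are $c\lambda$-separated. If $\hat\mu$ has fewer than $n$ atoms, then some $e^{i\lambda y_j}$ is at distance at least $c\lambda/2$ from the images of all the atoms of $\hat\mu$.

Let $Q$ be the monic polynomial that vanishes at those images and at the other $e^{i\lambda y_l}$. Its degree is at most $2n-2$, so $Q(e^{i\lambda x})$ has band $w$ and cost $2^{2n-2}$. Testing against it gives $\|\mu-\hat\mu\|_w\ge cw^{2n-2}$.

On the other hand, the $(n-1)$-point Gauss quadrature of $|\mu|$ has positive weights and is exact in degrees less than $2n-2$. So $\kappa^+(|\mu|)=\kappa(|\mu|)=2n-2$, and $G_1=G_1^+=1$.

In any dimension, projecting to a generic line gives $\kappa\le2n-2$. Merging two atoms at their barycenter gives $\kappa^+\ge2$.

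\textbf{Step 2.} Let $Y=\{0,\dots,r-1\}^2$ and $f(x)=\prod_{j=0}^{r-1}(x-j)$. Polynomials of degree $2r-2$ interpolate on $Y$. Lemma \ref{lem:rigid}, with $P_1=f(x_1)^2+f(x_2)^2$ and $P_2=0$, gives $\kappa^+\le2r$. Now consider the product of finite differences
\[
\gamma=\sum_{i=0}^{r-1}\sum_{j=0}^{2r-2}(-1)^{i+j}\binom{r-1}{i}\binom{2r-2}{j}\delta_{(i,\,j/2)}.
\]
It annihilates $x_1^ax_2^b$ unless $a\ge r-1$ and $b\ge2r-2$. It has $r^2$ atoms on $Y$ and $r(r-1)$ elsewhere. So its restriction to $Y$ has $\kappa\ge3r-3$. Letting $r\to\infty$ gives $G_2\ge3/2$.

\textbf{Step 3.} Theorems \ref{thm:universal} and \ref{thm:space} give $G_3=2$. For $k>3$, embed the construction in $\R^k$ and add $x_4^2+\dots+x_k^2$ to $P_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:plane}}
We use the following theorem of Riener and Schweighofer \cite{RS}. Let $q\ge1$, and let $\nu$ be a positive measure on $\R^2$ with finite moments. Then some positive measure with at most $\frac32q(q-1)+1$ atoms has the same moments as $\nu$ up to degree $2q-1$. If $\nu$ is carried by an algebraic curve of degree $s$, then $qs$ atoms suffice.

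\begin{proof}
\textbf{Step 1.} Let $Y$ be the support of $\mu$. Let $t$ be the least integer such that no positive measure with fewer than $n$ atoms has the moments of $|\mu|$ up to degree $t$. By Lemma \ref{lem:moments}(i), $t\le\kappa^+(|\mu|)$. Put $q=\lfloor t/2\rfloor+1$ and $v=2q-1$, so that $t\le v\le t+1$.

No restriction of $|\mu|$ can be replaced by fewer positive atoms while keeping its moments up to degree $v$. The theorem just quoted therefore gives
\begin{equation}\label{eq:density}
n\le\tfrac32q(q-1)+1,\qquad |Y\cap\mathcal C|\le qs\quad\text{for every curve $\mathcal C$ of degree $s$.}
\end{equation}

\textbf{Step 2.} Suppose that $\hat\mu$ has fewer than $n$ atoms and the same moments as $\mu$ in degrees less than $p$, where $p\ge1$. We show that $p\le7t/4$.

Let $X$ be the support of $\mu-\hat\mu$. The support of $\hat\mu$ contains both $X\setminus Y$ and $Y\setminus X$. Hence $|X\setminus Y|<|X\cap Y|$, and by \eqref{eq:density},
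\[
|X|\le2|X\cap Y|-1\le3q(q-1)+1=\tfrac34v^2+\tfrac14=:M.
\]
Apply Lemma \ref{lem:CB} to $\mu-\hat\mu$. In its first case, $p+2\le2\sqrt M\le v+M/v$.

In its second case, $p+2=s+u$ with $s<u$ and $su\le|X|$, and $X$ lies on a curve of degree at most $s$. Then \eqref{eq:density} gives $su\le|X|<2qs$, so $u\le v$. The function $u\mapsto u+\min(u,M/u)$ is increasing, so again
\[
p+2\le u+\min(u,M/u)\le v+M/v.
\]
In both cases $p+2\le\frac74v+\frac1{4v}\le\frac74t+2$, as claimed.

\textbf{Step 3.} Put $p_0=\lfloor7t/4\rfloor$. Consider the vectors of moments of $\mu-\hat\mu$ up to degree $p_0$, as $\hat\mu$ ranges over the class that defines $\E_R$. They form a compact set, and by Step 2 this set does not contain zero.

Let $\lambda=w/p_0$. As $w\to0$, the map $\Xi_\lambda$ tends to the identity uniformly on bounded sets. So for small $w$, the moment vectors of $\Xi_\lambda(\mu-\hat\mu)$ also stay away from zero. Lemma \ref{lem:moments}(ii) gives $\E_R(\mu,w)\ge cw^{p_0}$, and $p_0\le\frac74\kappa^+(|\mu|)$.
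\end{proof}

\section{Proofs of results in Section \ref{sec:same}}\label{sec:proof2}
\subsection{Proof of Theorem \ref{thm:same}}
\begin{proof}
\textbf{Step 1.} For (i), put $r=15j$, $s=4j$ and $p=r-s=11j$. Let
\[
Y=\{0,\dots,r-1\}^2,\qquad Y'=Y\setminus\{0,\dots,s-1\}^2.
\]
Let $N$ be the space of real polynomials of degree less than $3p$ that vanish on $Y'$ together with their gradients. We claim that $\dim N<s^2$.

Fix a graded monomial order. Consider a $p\times r$ grid with equations $f_1(x_1)=f_2(x_2)=0$. The ideal of polynomials that vanish on it with their gradients has codimension $3pr$ and contains $(f_1,f_2)^2$. Its initial ideal therefore contains $(x_1^p,x_2^r)^2$, which also has codimension $3pr$. So the two are equal.

The set $Y'$ contains a $p\times r$ grid and an $r\times p$ grid. Hence the leading monomial $x_1^ax_2^b$ of a nonzero element of $N$ lies in both $(x_1^p,x_2^r)^2$ and $(x_1^r,x_2^p)^2$. Suppose that it is not in $(x_1^r,x_2^r)^2$. By symmetry we may assume $b<r$ and $a<2r$. The first ideal then forces $a\ge2p$, and the second forces $b\ge p$. This contradicts $a+b<3p$.

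So every leading monomial is a multiple of $x_1^{2r}$, $x_1^rx_2^r$ or $x_2^{2r}$. Since $3p-1-2r=3j-1$ and $j\ge2$,
\[
\dim N\le3\binom{3j+1}{2}<16j^2=s^2 .
\]

\textbf{Step 2.} Choose a set $W$ of $\dim N$ points such that no nonzero element of $N$ vanishes on all of $W$. Start from $\mu_0=\sum_{y\in Y'}\delta_y$. Vary the real weights and the positions of its atoms, and add real weights at the points of $W$. Consider the map from these parameters to the moments of degree less than $3p$.

A polynomial that annihilates the range of its differential at $\mu_0$ belongs to $N$ and vanishes on $W$, so it is zero. The map is therefore a submersion at $\mu_0$. It follows that every real moment vector near that of $\mu_0$ is attained by a measure with at most $|Y'|+|W|<r^2$ atoms.

For small $\epsilon>0$, this applies to $\mu=\mu_0+\epsilon\sum_{y\in Y\setminus Y'}\delta_y$ and to all positive $r^2$-point sources near $\mu$. They all have $\kappa\ge3p=33j$. By Lemma \ref{lem:rigid} and Step 2 of the proof of Theorem \ref{thm:gain}, those close enough to $\mu$ have $\kappa^+\le2r=30j$. This proves (i).

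\textbf{Step 3.} Now let $X=\{0,\dots,r-1\}^k$ and $Y=\{x\in X:x_1+\dots+x_k\le s\}$, where $s$ is an integer such that $|Y|>\frac23|X|$. The measure
\[
\gamma=\pm\sum_{x\in X}\ \prod_{i=1}^k(-1)^{x_i}\binom{r-1}{x_i}\,\delta_x
\]
annihilates all polynomials of degree less than $k(r-1)$. Choose the sign so that $\gamma$ is positive on at least half of $Y$. Let $\mu$ be the restriction of $|\gamma|$ to $Y$. Then $\mu-\gamma$ has at most $|Y|/2+|X\setminus Y|<|Y|$ atoms. Hence $\kappa(\mu)\ge k(r-1)$.

With $f(x)=\prod_{j=0}^{r-1}(x-j)$, put
\[
P_1=\sum_{i=1}^kf(x_i)^2,\qquad P_2=\prod_{j=0}^s(x_1+\dots+x_k-j).
\]
Then $\{P_1=0\}=X$, and $P_2$ is zero on $Y$ and positive on $X\setminus Y$. The polynomials $\prod_i\binom{x_i}{\alpha_i}$ with $\alpha\in Y$ have degree at most $s$ and form a unitriangular system on $Y$. So Lemma \ref{lem:rigid} gives $\kappa^+(\mu)\le t$ for every even $t\ge\max(2r,s+2)$.

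For (ii), take $k=3$ and $s=2r-2$. Then $|X\setminus Y|=\binom{r+1}{3}<r^3/6$. We get $\kappa\ge3r-3$ and $\kappa^+\le2r$, and we let $r\to\infty$.

For (iii), take $r=2$ and $s=\lceil k/2+\sqrt k\rceil$. All intensities equal $1$, and Chebyshev's inequality gives $|Y|\ge\frac34|X|$. We get $\kappa\ge k$ and $\kappa^+\le s+3$. The upper bound $G_k^+\le2$ is part of Theorem \ref{thm:universal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:honey}}
\begin{proof}
\textbf{Step 1.} Let $b_1,b_2,b_3\in\R^2$ have sum zero and common length $\beta=4\pi/(3\sqrt3)$. They generate a lattice $\Lambda^*$. Let $\Lambda=\{x:b_j\cdot x\in2\pi\mathbb Z\text{ for all }j\}$, a triangular lattice of spacing $3$. The functions $u_j(x)=e^{ib_j\cdot x}$ identify $\R^2/\Lambda$ with the triples of unimodular numbers whose product is $1$. Put
\[
Z=u_1+u_2+u_3,\qquad\zeta=e^{2\pi i/3}.
\]
The zeros of $Z$ are the six permutations of $(1,\zeta,\zeta^2)$. They form the lattice $\frac13\Lambda$ with the index-three sublattice $\{u_1=u_2=u_3\}$ removed. So, after a rigid motion, $H=\{Z=0\}$.

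The vectors of $\Lambda^*$ shorter than $2\beta=8\pi/(3\sqrt3)$ are $0$, the $\pm b_j$, and the $b_i-b_j$ with $i\ne j$. The last have length $4\pi/3$.

\textbf{Step 2.} For (i), let $\gamma$ be the periodic measure with weight $1$ at the even permutations of $(1,\zeta,\zeta^2)$ and $-1$ at the odd ones. Its Fourier coefficients at $0$ and $\pm b_j$ vanish. Take $\chi_L$ from Lemma \ref{lem:cutoff}, and set $\hat\mu=\mu_L-\chi_L\gamma$. This measure is nonnegative and is carried by the support of $\mu_L$. It vanishes at the even points in $\{|x|\le0.98L\}$. Since $\|\mu_L-\hat\mu\|_w\le Ce^{-cL}$, part (i) follows.

\textbf{Step 3.} For (iii), put $v=(1+i\sqrt{15})/4$. Let $\nu$ be the periodic measure with the following five atoms in each period:
\[
\begin{array}{lll}
\text{the three permutations of }(v,v,\bar v^2), & \text{each of weight }8/3, & Z=\tfrac38(-1+i\sqrt{15});\\[1mm]
(\zeta,\zeta,\zeta), & \text{of weight }-1-\sqrt5, & Z=3\zeta;\\[1mm]
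(\bar\zeta,\bar\zeta,\bar\zeta), & \text{of weight }-1+\sqrt5, & Z=3\bar\zeta.
\end{array}
\]
Over one period,
\begin{gather*}
\int d\nu=8-2=6,\qquad \int|Z|^2d\nu=8\cdot\tfrac94-2\cdot9=0,\\
\int Z\,d\nu=3(-1+i\sqrt{15})+3(1-i\sqrt{15})=0.
\end{gather*}
The counting measure $\mu_\infty$ of $H$ has the same three integrals. Both measures are real and invariant under permutations of $(u_1,u_2,u_3)$. Since $|Z|^2=3+\sum_{i\ne j}u_i\bar u_j$, they agree on each of $1$, $u_j^{\pm1}$ and $u_i\bar u_j$.

Hence $\gamma=\mu_\infty-\nu$ has no frequency shorter than $2\beta$. By Lemma \ref{lem:cutoff}, the measure $\hat\mu=\mu_L-\chi_L\gamma$ satisfies $\|\mu_L-\hat\mu\|_w\le Ce^{-cL}$ for $w<2\beta$. Its atoms are atoms of $\nu$ in $\{|x|\le L\}$, or points of $H$ in $\{0.98L<|x|\le L\}$. Their number is at most
\[
\big(\tfrac56+1-0.98^2+o(1)\big)n,
\]
which is less than $0.9\,n$ for large $L$. This proves (iii).

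\textbf{Step 4.} For (ii), let $\mathcal V$ be the Voronoi cell of $3\Lambda^*$. It is a hexagon of circumradius $4\pi/3$. The function
\[
S(x)=\frac1{|\mathcal V|}\int_{\mathcal V}e^{i\omega\cdot x}d\omega
\]
is Lipschitz and bounded by $1$. It equals $1$ at the origin and vanishes on the rest of $\frac13\Lambda$. Choose a Schwartz function $K$ of band $w-4\pi/3$ and cost $1$, with $0\le K\le K(0)=1$. For instance, take the squared modulus of the Fourier transform of a smooth probability density with small support.

The differential of $Z:\R^2\to\C$ is invertible on $H$. Indeed, real numbers $\theta_j$ with $\sum\theta_j=\sum\zeta^j\theta_j=0$ are all zero. By periodicity, $|Z(x)|\ge c\operatorname{dist}(x,H)$. We deduce that for $y\in H$,
\begin{equation}\label{eq:S}
|S(x-y)|\le C\rho^{-1}|Z(x)|\qquad\text{whenever }|x-y|\ge\rho.
\end{equation}
To see this, consider a point of $H$ nearest to $x$. If it is $y$, use $|S|\le1$. Otherwise $S(\cdot-y)$ vanishes at that point, and we use the Lipschitz bound.

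Let $\hat\mu\ge0$ satisfy $\epsilon:=\|\mu_L-\hat\mu\|_w\le1/2$. Suppose that $\hat\mu$ has no mass in $\{|x-y|<\rho\}$ for some atom $y$ of $\mu_L$. The function $|Z|^2$ has band $4\pi/3$ and cost $9$, and it vanishes on $H$. Hence
\[
\int|Z|^2d\hat\mu\le9\epsilon,\qquad \int K(x-y)\,d\hat\mu\le\sum_{y'\in H}K(y'-y)+\epsilon\le C.
\]
The function $(SK)(x-y)$ has band $w$ and cost $1$, and its integral against $\mu_L$ is $1$. By \eqref{eq:S}, the Cauchy--Schwarz inequality and $K^2\le K$,
\[
\frac12\le\Big|\int(SK)(x-y)\,d\hat\mu\Big|\le\frac C\rho\Big(\int|Z|^2d\hat\mu\Big)^{1/2}\Big(\int K(x-y)\,d\hat\mu\Big)^{1/2}\le\frac{C\sqrt\epsilon}{\rho}.
\]
So $\epsilon\ge c\rho^2$, which gives the second assertion of (ii). For $\rho=1/2$, the open discs around the $n$ sources are disjoint. This gives the first assertion.
\end{proof}

\appendix
\section{Auxiliary lemmas}\label{sec:app}
The first lemma is a standard application of Reider's method \cite{Reider}.

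\begin{lem}\label{lem:CB}
Let $\gamma\ne0$ be a complex measure with finite support $X\subset\R^2$. Suppose that it annihilates all polynomials of degree less than $p$, where $p\ge1$. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] $(p+2)^2\le4|X|$.
\item[(b)] $p+2=s+u$ for integers $1\le s<u$ with $su\le|X|$, and $X$ lies on a real algebraic curve of degree at most $s$.
\end{enumerate}
\end{lem}
\begin{proof}
A polynomial of degree at most $p-1$ that vanishes at all but one point of $X$ vanishes on all of $X$. This is the Cayley--Bacharach property. By the Serre construction \cite[Theorem 5.1.1]{HL}, it gives a rank-two vector bundle $E$ on $\mathbb P^2_{\C}$ and an exact sequence
\[
0\to\mathcal O\to E\to\mathcal I_X(p+2)\to0.
\]
Here $c_1(E)=p+2$ and $c_2(E)=|X|$.

If (a) fails, then $c_1^2>4c_2$. By Bogomolov's inequality \cite[Theorem 3.4.1]{HL}, $E$ is not slope semistable. So it has a saturated subsheaf $\mathcal O(u)$ with $u>(p+2)/2$. The quotient is $\mathcal I_W(s)$, where $s=p+2-u$ and $W$ is a finite scheme. Thus $|X|=su+\operatorname{length}W\ge su$.

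Since $u>0$, the induced map $\mathcal O(u)\to\mathcal I_X(p+2)$ is nonzero. It is a nonzero form of degree $s$ that vanishes on $X$, and so $s\ge1$. Its real part or its imaginary part defines the required curve.
\end{proof}

\begin{lem}\label{lem:cutoff}
Let $\gamma$ be a lattice-periodic measure on $\R^2$ with finitely many atoms in each period. Suppose that its Fourier coefficients vanish at all frequencies shorter than $w_*$, and let $w<w_*$. For $L\ge1$, there is a function $0\le\chi_L\le1$ that equals $1$ on $\{|x|\le0.98L\}$, vanishes on $\{|x|>L\}$, and satisfies
\[
\|\chi_L\gamma\|_w\le Ce^{-cL}.
\]
The constants depend only on $\gamma$, $w$ and $w_*$.
\end{lem}
\begin{proof}
Let $\chi$ be the convolution of the indicator of $\{|x|\le0.99L\}$ with the Gaussian density of covariance $LI$. Then $|\F[\chi](\eta)|\le\pi L^2e^{-L|\eta|^2/2}$. The Fourier coefficients of $\gamma$ are bounded. Summing over the dual lattice, we obtain
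\[
\|\chi\gamma\|_w\le CL^2\sum_{|\xi|\ge w_*}e^{-L(|\xi|-w)^2/2}\le Ce^{-cL}.
\]
Define $\chi_L$ to be $1$ on the inner disc, $\chi$ on the annulus $\{0.98L<|x|\le L\}$, and $0$ outside. The Gaussian tail bound gives $1-\chi\le e^{-cL}$ on the inner disc. It also gives $\chi(x)\le e^{-(|x|-0.99L)^2/(2L)}$ for $|x|>L$. So $(\chi-\chi_L)\gamma$ has total variation at most $Ce^{-cL}$, and the lemma follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ahlfors} L.~V. Ahlfors. Open Riemann surfaces and extremal problems on compact subregions. \emph{Comment. Math. Helv.} 24, 1950.
\bibitem{BBS} L. Baldi, G. Blekherman and R. Sinn. Nonnegative polynomials and moment problems on algebraic curves. arXiv:2407.06017.
\bibitem{BGY} D. Batenkov, G. Goldman and Y. Yomdin. Super-resolution of near-colliding point sources. \emph{Inf. Inference} 10, 2021.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
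\bibitem{CM} S. Chen and A. Moitra. Algorithmic foundations for the diffraction limit. \emph{Proc. STOC}, 2021.
\bibitem{DDP} Q. Denoyelle, V. Duval and G. Peyr\'e. Support recovery for sparse super-resolution of positive measures. \emph{J. Fourier Anal. Appl.} 23, 2017.
\bibitem{DB} N. Diab and D. Batenkov. Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem. arXiv:2610.24670.
\bibitem{dDK} P.~J. di Dio and M. Kummer. The multidimensional truncated moment problem: Carath\'eodory numbers from Hilbert functions. arXiv:1903.00598.
\bibitem{dDS} P.~J. di Dio and K. Schm\"udgen. The multidimensional truncated moment problem: Carath\'eodory numbers. arXiv:1703.01494.
\bibitem{Donoho} D.~L. Donoho. Superresolution via sparsity constraints. \emph{SIAM J. Math. Anal.} 23, 1992.
\bibitem{DJHS} D.~L. Donoho, I.~M. Johnstone, J.~C. Hoch and A.~S. Stern. Maximum entropy and the nearly black object. \emph{J. Roy. Statist. Soc. B} 54, 1992.
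\bibitem{GH} B.~H. Gross and J. Harris. Real algebraic curves. \emph{Ann. Sci. \'Ecole Norm. Sup.} 14, 1981.
\bibitem{Harnack} A. Harnack. Ueber die Vieltheiligkeit der ebenen algebraischen Curven. \emph{Math. Ann.} 10, 1876.
\bibitem{HLW} X. He, P. Liu and J. Wang. Two-point resolution in spectral super-resolution. arXiv:2605.04601.
\bibitem{HL} D. Huybrechts and M. Lehn. \emph{The Geometry of Moduli Spaces of Sheaves}, second edition. Cambridge University Press, 2010.
\bibitem{Kummer} M. Kummer. Totally real theta characteristics. \emph{Ann. Mat. Pura Appl.} 198, 2019.
\bibitem{LA1} P. Liu and H. Ammari. A mathematical theory of super-resolution and two-point resolution. arXiv:2211.15208.
\bibitem{LA2} P. Liu and H. Ammari. Super-resolution of positive near-colliding point sources. arXiv:2212.00536.
\bibitem{LHA} P. Liu, Y. He and H. Ammari. A mathematical theory of resolution limits for super-resolution of positive sources. arXiv:2211.13541.
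\bibitem{LZ} P. Liu and H. Zhang. A theory of computational resolution limit for line spectral estimation. \emph{IEEE Trans. Inform. Theory} 67, 2021.
\bibitem{MC} V.~I. Morgenshtern and E.~J. Cand\`es. Super-resolution of positive sources: the discrete setup. \emph{SIAM J. Imaging Sci.} 9, 2016.
\bibitem{PP} C. Poon and G. Peyr\'e. Multidimensional sparse super-resolution. \emph{SIAM J. Math. Anal.} 51, 2019.
\bibitem{Reider} I. Reider. Vector bundles of rank 2 and linear systems on algebraic surfaces. \emph{Ann. of Math.} 127, 1988.
\bibitem{RS} C. Riener and M. Schweighofer. Optimization approaches to quadrature: new characterizations of Gaussian quadrature on the line and quadrature with few nodes on plane algebraic curves, on the plane and in higher dimensions. \emph{J. Complexity} 45, 2018. arXiv:1607.08404.
\end{thebibliography}

\end{document}
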